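# Performative Reinforcement Learning without Overlap: Sharp Regularization and Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a stable policy in a Markov decision process that adapts gradually to the deployed policy. Rank et al. (2024) give an algorithm that uses order $\delta^{-4}$ samples for accuracy $\delta$, under strong regularization and an overlap assumption. We remove the overlap assumption, lower the regularization, and reduce the number of samples. With $S$ states, $A$ actions, discount factor $\gamma$ and regularization $\lambda\le1-\gamma$, our algorithm uses $\tilde O\big((SA)^{3/2}(1-\gamma)^{-3}\lambda^{-2}\delta^{-3}\big)$ samples for small $\delta$. We prove a lower bound that matches this in all five parameters, up to logarithms. Our condition on $\lambda$ is sharp up to an absolute constant, in the sense that beyond it the stable point need not be unique and delayed retraining can cycle.

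## 1 Introduction

A deployed policy can change the environment it was trained for. Mandal et al. (2023) model this as *performative reinforcement learning* (RL). They look for a stable occupancy measure, meaning one that maximizes the regularized return in the environment it induces. Rank et al. (2024) let the environment also depend on its own past. Their main result (Theorem 5) is a finite-sample guarantee for *Mixed Delayed Repeated Retraining* (MDRR).

That guarantee has three limitations. The regularization grows as $S^{5/2}(1-\gamma)^{-4}$, and the loss in return is proportional to it. The sample bound has no matching lower bound. Finally, every deployed policy must already cover the best response to it. This *overlap* condition is restrictive, because quadratic regularization produces policies that never play some actions. We address all three limitations.

**Table 1: Overview of the results.** Here $H=1/(1-\gamma)$ and $\lambda\le1/H$. The parameters $\iota$ and $\epsilon$ measure the dependence of the environment on the policy and on its own past, and $B$ is the overlap constant. Constants are omitted, as are logarithms and $\delta^{-2}$ terms in the last column.

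| | Overlap | $\lambda$ | #retrainings | #samples |
|---|---|---|---|---|
| MDRR (Rank et al.) | needed | $\frac{\iota(S+\gamma S^{5/2})H^4}{1-\epsilon}$ | logarithmic | $\frac{AS^3(B+\sqrt A)^2H^6}{\lambda^2\delta^4}$ |
| CDRR (Theorem 3) | needed | $\frac{\iota\sqrt SH}{1-\epsilon}$ | logarithmic | $\frac{B(SA)^{3/2}H^3}{\lambda^2\delta^3}$ |
| EDRR (Theorem 4) | **not needed** | $\frac{\iota\sqrt SH}{1-\epsilon}$ | $\tilde O(SA)$ | $\frac{(SA)^{3/2}H^3}{\lambda^2\delta^3}$ |
| Lower bounds (Theorems 2, 5) | | $\frac{\iota\sqrt SH}{1-\epsilon}$ | | $\frac{(SA)^{3/2}H^3}{\lambda^2\delta^3}$ |

**Contributions.**

- *Threshold:* We determine, up to a constant, when retraining contracts. This also corrects the earlier claim that a large $\lambda$ always suffices.
- *Algorithms:* CDRR improves on MDRR under overlap. EDRR, our main result, needs no overlap, reachability or mixing assumption.
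- *Lower bound:* The leading term in the sample complexity of EDRR is minimax optimal up to logarithms.

### 1.1 Related Work

**Performative Prediction.** Stability and repeated retraining are due to Perdomo et al. (2020). Brown et al. (2022) introduced stateful responses and the idea of waiting before retraining, which we use. Farina and Perdomo (2026) obtain stable mixtures of models without sensitivity assumptions.

**Performative RL.** The closest later result is that of Mandal and Radanovic (2025), for linear MDPs that respond immediately. With one-hot features, their condition on $\lambda$ has the same order as ours in Table 1. They also require a small transition sensitivity, although without the factor $S^{-1/2}$ that Theorem 2 shows to be necessary. Their finite-sample result assumes coverage. Pollatos et al. (2025) study corrupted samples, and Chen and Huang (2025) study performative optimality. Mandal (2026) drops Lipschitz sensitivity and obtains mixtures that are locally stable, or globally stable up to an error floor. We know of no earlier minimax rate for the stable occupancy measure.

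**Reinforcement Learning.** We borrow several tools from RL in static environments. Logarithmic potentials for exploration appear in Li et al. (2024) and Ridel and Cohen (2026), and the removal of covered directions in phases appears in Wagenmaker et al. (2022). Our estimator uses a reference value function (Sidford et al., 2018) and pessimism (Jin et al., 2021). Its analysis uses the weighted-norm contraction of Tsitsiklis and Van Roy (1997). The new difficulty is that exploring changes the MDP being explored.

## 2 Preliminaries

We use the model of Rank et al. (2024).

**Markov Decision Processes.** There are $N=SA$ pairs $i=(s,a)$. The discount factor $\gamma\in(0,1)$ and the initial distribution $\rho$ are known. An environment $M=(P,r)$ consists of a stochastic $N\times S$ matrix $P$ and rewards $r\in[0,1]^N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $y(s)=\sum_ay(s,a)$. Scalars are added to vectors coordinatewise.

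A *kernel* $Q$ is a nonnegative $N\times S$ matrix whose rows $Q_i$ sum to at most one. A vector $y\ge0$ is a *subflow* of $Q$ if
$$y(s)\le\rho(s)+\gamma(Q^\top y)(s)\quad\text{for all }s,$$
and a *flow* if equality holds. Let $\mathcal C(Q)$ be the set of flows. Every subflow has $\|y\|_1\le H$.

We say that $y$ *follows* a policy $\pi$ if $y(s,a)=y(s)\pi(a|s)$. Let $\pi_y$ be the policy that $y$ follows and that is uniform where $y(s)=0$. Let $d^\pi_Q$ be the unique flow of $Q$ that follows $\pi$. Its state marginal is $(I-\gamma Q_\pi^\top)^{-1}\rho$, where $Q_\pi$ is the induced matrix on states. This inverse is nonnegative and has $\ell_1$ operator norm at most $H$. Hence
$$y\le d_Q^\pi\quad\text{for every subflow $y$ of $Q$ that follows $\pi$},\tag{1}$$
$$\|d_Q^\pi-d_{Q'}^\pi\|_1\le\gamma H\sum_id_Q^\pi(i)\|Q_i-Q_i'\|_1\le\gamma H^2\sqrt S\,\|Q-Q'\|.\tag{2}$$

The *occupancy measures* are the flows of stochastic kernels. They form the set $\mathcal D=\{d\ge0:\|d\|_1=H,\ d(s)\ge\rho(s)\ \forall s\}$. To realize a given $d\in\mathcal D$, take every row equal to $(d(\cdot)-\rho)/(\gamma H)$.

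**Sensitivity Assumption.** Deploying $\pi_t$ in round $t$ produces $M_t=\mathcal M(\pi_t,M_{t-1})$. Let $\operatorname{dist}(M,M')=\|P-P'\|+\|r-r'\|$. We assume the following throughout.

**Assumption 1.** There are $\iota\ge0$ and a known $\epsilon\in[0,1)$ such that, for all $d,d'\in\mathcal D$ and all $M,M'$,
$$\operatorname{dist}\big(\mathcal M(\pi_d,M),\mathcal M(\pi_{d'},M')\big)\le\iota\|d-d'\|+\epsilon\operatorname{dist}(M,M').$$

This is implied by Assumption 1 of Rank et al., with $\epsilon=\max(\epsilon_p,\epsilon_r)$. As there, $d$ and $d'$ are arbitrary occupancy measures. The inequality extends to any policies $\pi,\pi'$ that $d,d'$ follow. To see this, approximate $d,d'$ by elements of $\mathcal D$ that follow $\pi,\pi'$ and have positive marginals.

**Solution Concept.** Under repeated deployment of $\pi$, the environment contracts at rate $\epsilon$ to a limit $M_\pi=(P_\pi,r_\pi)$. Put $\bar d^\pi=d^\pi_{P_\pi}$ and
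$$G(M)=\arg\max_{d\in\mathcal C(P)}\ \langle r,d\rangle-\tfrac\lambda2\|d\|^2.$$
We call $d_\star$ *stable* if $d_\star=G(M_\star)$, where $M_\star=(P_\star,r_\star)$ is the limit under $\pi_{d_\star}$. Define
$$\Lambda=\frac H\lambda+H^2,\qquad\|M\|_\lambda=\frac{\|r\|}\lambda+\gamma\sqrt S\Lambda\|P\|,\qquad q=\frac\iota{1-\epsilon}\max\Big\{\frac1\lambda,\ \gamma\sqrt S\Lambda\Big\}.$$
Let $d,d'\in\mathcal D$ follow $\pi,\pi'$, and let $M,M'$ be any environments. Assumption 1 applied at the limits, and (2), give
$$\|M_\pi-M_{\pi'}\|_\lambda\le q\|d-d'\|,\qquad\|d_P^\pi-d_{P'}^\pi\|_1\le\|M-M'\|_\lambda.\tag{3}$$

**Sample Generation Model.** In round $t$ the learner may draw independent samples $(s,a,r_t(s,a),s')$, where $(s,a)\sim d^{\pi_t}_{P_t}/H$ and $s'\sim P_t(\cdot|s,a)$. Unlike MDRR, it is not given $d^{\pi_t}_{P_t}$.

## 3 Repeated Retraining (RR)

We first suppose that environments are observed exactly. RR deploys $\pi_{G(M_t)}$ in round $t+1$. Delayed RR (DRR) makes this update once every $k$ rounds.

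**Theorem 1** (proof in Appendix A.2). *If $q<1$, there is a unique stable point $d_\star$. RR converges to it linearly, at rate $\epsilon+(1-\epsilon)q$.*

**Theorem 2** (proof in Appendix A.3). *Let $S\ge5$, $A=2$, $\gamma\ge1/2$, $\lambda>0$ and $\epsilon\in[0,1)$. There is an instance with $q\le450$ that has two stable points at distance at least $1/64$. There is another instance with $q\le450$ on which, whenever $\epsilon^k\le1/4$, consecutive DRR iterates stay at least $1/64$ apart forever.*

The formal MDRR theorem requires $\lambda>\iota\phi/(1-\epsilon)$, where $\phi\ge3\sqrt6+18\sqrt7\gamma S^{5/2}H^4$. For $\lambda\le S^2H^2$, this implies
$$q<\max\{1,2\gamma S^{5/2}H^4\}/\phi<1/5.$$
So the condition $q\le1/5$ used below is weaker than theirs throughout this range.

Once $\lambda$ exceeds a large constant times $S^2H^2$, their condition is no longer sufficient. The instances of Theorem 2 then satisfy it, with $\iota<1$ for large $S$, and contradict the exact DRR guarantee in their Theorem 3. The cause is their Lemma 1, which bounds the Lipschitz constant of $G$ in $P$ by $O(1/\lambda)$. That bound fails already for $A=1$, where $G$ does not depend on $\lambda$.

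The main range of interest is $\lambda\le1/H$, since regularization costs at most $\lambda H^2/2$ of a return bounded by $H$. In this range, $\lambda\ge10\iota\sqrt SH/(1-\epsilon)$ implies $q\le1/5$.

## 4 Corrected Delayed Repeated Retraining (CDRR)

Fix an accuracy $\delta\in(0,H]$ and a failure probability $p\in(0,1)$. Both of our algorithms run one epoch for each $\Delta=2H,H,H/2,\dots$ that exceeds $\delta$. An epoch receives a policy $\pi$, initially uniform, and returns a new one. With $C$ a sufficiently large absolute constant, set
$$L=\Big\lceil C\ln\frac{2N\Lambda}{p\min(\delta,1)}\Big\rceil,\quad c=10^{-5},\quad\theta=\frac{c\Delta}L,\quad\chi=\frac{\theta^2}{HS\Lambda},\quad\zeta=He^{-L}.$$
The notation $\tilde O$ hides absolute constants and powers of $L$.

**Batches.** To draw a *batch* from a policy, deploy it for $k=\lceil3L/(1-\epsilon)\rceil$ rounds, and then collect the samples evenly over $k$ more rounds. Replace each observed reward by a Bernoulli variable with that mean.

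If pair $i$ occurs $m_i$ times, put $\beta_i=\min\{1,4L/m_i\}$. Replace each empirical transition or reward frequency $\hat f$ of this pair by $(\sqrt{\hat f}-\sqrt{L/m_i})_+^2$, or by zero if $m_i=0$. This gives lower estimates $\underline P$ and $\underline r$. A kernel $Q$ is *admissible* for the batch if $0\le Q\le\underline P$ and every column of $\underline P-Q$ has norm at most $\theta/(\gamma S\Lambda)$.

**Update rule.** Take an admissible $Q$, an anchor $y_0\in[0,H]^N$ and a compact convex set $Y\subseteq\mathcal C(Q)$. Let $h_0\in[0,\lambda\Lambda]^S$ be the optimal value function for the kernel $Q$ and the reward $\underline r+\lambda(H-y_0)$. From fresh samples, compute the average $\hat u_i$ of $r+\gamma h_0(s')$ at each pair, with $\hat u_i=0$ if there are none. Solve
$$\hat y=\arg\max_{y\in Y}\ \langle\hat u+\lambda H-\gamma Qh_0,\,y\rangle-\tfrac\lambda2\|y\|^2,\tag{4}$$
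and return $\pi_{\hat y}$ and $\hat d=H\hat y/\|\hat y\|_1\in\mathcal D$. The corrected reward in (4) cancels the first-order effect of the error in $Q$ on action values, so a coarse $Q$ is enough.

**Algorithm 1: one epoch of CDRR.** Let $\chi'=\min\{\chi,\theta^3/(\sqrt N\Lambda^2)\}$ and $n=\lceil18LHBN/\chi'\rceil$.

1. Draw a batch of size $n$ from $\pi$. Put $Q=\underline P$ and $y_0=d_Q^\pi$, and compute $h_0$.
2. Compute $\hat u$ from a second such batch, whose widths we call $\beta'$.
3. Apply (4) with $Y=\{y\in\mathcal C(Q):\langle y,\beta+\beta'\rangle\le\chi'\}$.

### 4.1 Finite Sample Guarantees

A policy $\pi$ has *overlap* $B\ge1$ if $G(M_\pi)\le B\bar d^\pi$. This is Assumption 3 of Rank et al., applied with initial environment $M_\pi$.

**Theorem 3** (proof in Appendix B.2). *Let $q\le1/5$. CDRR makes $\lceil\log_2(2H/\delta)\rceil$ retrainings and uses*
$$\tilde O\left(\frac{BN^{3/2}H\Lambda^2}{\delta^3}+\frac{BNSH^2\Lambda}{\delta^2}\right)$$
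*samples in total. With probability at least $1-p$ the following holds: if every deployed policy has overlap $B$, then $\|\hat d-d_\star\|\le\delta$.*

For all $\lambda\le1$ and $\delta\le H$, this is at most the MDRR bound in Table 1, up to logarithms. The comparison carries over to samples per round. CDRR spreads each batch over more than $1/(1-\epsilon)$ rounds, while MDRR draws more than a $1-\epsilon$ fraction of its samples in one round.

Overlap cannot hold for *all* policies when $A\ge2$ and $q<1$. If a deterministic $\pi$ has overlap, then $G(M_\pi)$ follows $\pi$ and is therefore stable. But there is only one stable point. This is why a guarantee without overlap is needed.

## 5 Exploratory Delayed Repeated Retraining (EDRR)

Without overlap the learner has to explore. Each exploratory policy induces its own environment, and the biases add up when different pairs are estimated under different policies.

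EDRR controls this with two step sizes. Small steps, of length about $\theta/\sqrt N$, are safe against every response but fall short of the desired coverage by a factor $\sqrt N$. This is still enough for a set of pairs that carries total flow $\tilde O(\Delta)$. Large steps, of length about $\theta$, cover the other pairs. The environment can divert only $O(\theta)$ flow from a large step, so logarithmically many of them suffice.

Call a vector *robust* if it is a subflow of every kernel that is admissible for the latest batch. Set
$$T=2NL,\qquad W=\frac{90LHT\sqrt N\Delta}\theta,\qquad n_0=\Big\lceil\frac W\chi\Big\rceil,\qquad n_1=\Big\lceil\frac{112LW\Lambda^2}{\theta^2\Delta}\Big\rceil.$$

**Algorithm 2: one epoch of EDRR.**

1. *Anchor.* Draw a batch of size $n_0$ from $\pi$. Find a robust $y_0$ that equals $d_Q^\pi$ for some admissible $Q$. Set $\nu=y_0$ and $z=\zeta\mathbf 1$.
2. *Small steps.* Draw a batch of size $n_0$ from $\pi_\nu$, and let
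$$\Phi(y)=\sum_i\frac{y_i}{z_i}-2T\sqrt N\Big(1+\frac{\|y-y_0\|}\theta\Big).$$
If some admissible $Q$ has $\Phi\le0$ on $\mathcal C(Q)$, keep this batch and $Q$, and go to Step 3. Otherwise find a robust $y$ with $\Phi(y)\ge0$, set
$$y'=y_0+\frac{y-y_0}{2\sqrt N(1+\|y-y_0\|/\theta)},\qquad\nu\leftarrow\nu+\frac{y'-y_0}T,\qquad z\leftarrow z+\frac{y'}T,$$
and repeat Step 2.
3. *First estimate.* Compute $h_0$, and then compute $\hat u$ from a new batch of size $n_1$ from $\pi_\nu$. Put $Y=\{y\in\mathcal C(Q):\|y-y_0\|\le4\Delta\}$. Let $U$ be the set of pairs that are not identically zero on $Y$.
4. *Large steps.* While $U\ne\emptyset$, do the following.
   - Let $v$ maximize $\sum_{i\in U}\ln y_i$ over $Y$, and put $w=d_Q^\pi+(\theta/\Delta)(v-d_Q^\pi)$.
   - Draw a batch of size $n_1$ from $\pi_w$.
   - Call $i\in U$ *light* if $v_i<28\Delta/|U|$. Call it *covered* if it is not light and $m_i\ge n_1w_i/(4H)$.
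   - Recompute $\hat u_i$ from this batch for the covered pairs. Remove the light and covered pairs from $U$.
5. Apply (4).

Either algorithm aborts if a step is undefined. EDRR also aborts if Step 2 makes $T$ updates or Step 4 needs more than $L$ batches.

**Theorem 4** (main result, proof in Appendix C.1). *Let $q\le1/5$. With probability at least $1-p$, EDRR returns $\hat d$ with $\|\hat d-d_\star\|\le\delta$. It uses $\tilde O(N)$ policy changes, $\tilde O(N/(1-\epsilon))$ rounds, and*
$$\tilde O\left(\frac{N^{3/2}H\Lambda^2}{\delta^3}+\frac{N^{5/2}SH^2\Lambda}{\delta^2}\right)$$
*samples. For $\lambda\le1/H$ and $\delta\le1/(\lambda NS)$, this is $\tilde O\big(N^{3/2}H^3/(\lambda^2\delta^3)\big)$.*

**Theorem 5** (proof in Appendix C.2). *Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\lambda\le1/H$ and $\delta\le1/(108H\sqrt N)$. Suppose an adaptive learner uses at most $n$ samples and achieves $\|\hat d-d_\star\|\le\delta$ with probability at least $2/3$ on every instance with $\iota=\epsilon=0$. Then $n=\Omega\big(N^{3/2}H^3/(\lambda^2\delta^3)\big)$.*

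These instances satisfy Assumption 1 for all $\iota$ and $\epsilon$. So for small $\delta$, performativity with $q\le1/5$ costs at most logarithmic factors in the worst-case number of samples.

## 6 Conclusion

Stable occupancy measures can be learned in gradually shifting environments without overlap, at the minimax rate and with regularization of the sharp order. We have not optimized the $\delta^{-2}$ terms, the number of policy changes of EDRR, or the running time. The exact sample complexity for $\lambda\gg1-\gamma$ remains open.

## Appendix A. Proofs for Repeated Retraining (Section 3)

### A.1 Definitions

Fix $M=(P,r)$ and let $d=G(M)$. All flows of $P$ have mass $H$. So, by first-order optimality, $d$ maximizes $\langle r+\lambda(H-d),y\rangle$ over $y\in\mathcal C(P)$. Let $h$ be the optimal value function of $P$ for the reward $r+\lambda(H-d)$. Then $0\le h\le\lambda\Lambda$, and
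$$\mu(s,a):=h(s)-[r+\lambda(H-d)+\gamma Ph](s,a)\ge0,\qquad\langle\mu,d\rangle=0.\tag{5}$$
Choose a policy $\pi^\circ$ that $d$ follows and that plays only actions with $\mu=0$.

For any kernel $Q$ and any $y\in\mathcal C(Q)$, the flow equations give
$$\langle y,\ r+\lambda(H-d)+\gamma(P-Q)h\rangle=\langle\rho,h\rangle-\langle y,\mu\rangle.$$
The last term vanishes at $y=d_Q^{\pi^\circ}$. Therefore
$$\langle y-d_Q^{\pi^\circ},\ r+\lambda(H-d)+\gamma(P-Q)h\rangle\le0\qquad\text{for all }y\in\mathcal C(Q).\tag{6}$$

### A.2 RR in the Exact Setting (Theorem 1)

*Proof of Theorem 1.* By (3) and Lemma 1 below, $d\mapsto G(M_{\pi_d})$ is a $q$-contraction of $\mathcal D$. It therefore has a unique fixed point. By Assumption 1 and the same lemma, $M\mapsto\mathcal M(\pi_{G(M)},M)$ contracts $\operatorname{dist}$ by the factor $\epsilon+(1-\epsilon)q$. This map fixes $M_\star$. Applying Lemma 1 once more gives the claim for $G(M_t)$. ∎

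**Lemma 1.** $\|G(M)-G(M')\|\le\|M-M'\|_\lambda$.

*Proof.* Put
$$x=G(M')-d,\qquad u=\frac{r'-r+\gamma(P'-P)h}\lambda,\qquad v=d_{P'}^{\pi^\circ}-d.$$
Optimality of $G(M')$ gives $\langle x-v,\ r'+\lambda(H-G(M'))\rangle\ge0$. Subtracting (6), with $Q=P'$ and $y=G(M')$, yields $\langle x-v,x-u\rangle\le0$. Thus $x$ lies in the ball with diameter $[u,v]$, and
$$\|x\|\le\tfrac12\big(\|u+v\|+\|u-v\|\big)\le\sqrt{\|u\|^2+\|v\|^2}.$$

Let $b=\gamma\sqrt S\Lambda\|P-P'\|$. The rows of $P'-P$ sum to zero, so we may replace $h$ by $h-\lambda\Lambda/2$. This gives $\|u\|\le\|r-r'\|/\lambda+b/2$. The entries of $v$ sum to zero, so (2) gives $\|v\|\le\|v\|_1/\sqrt2\le b/\sqrt2$. Hence $\|x\|\le\|r-r'\|/\lambda+b$. ∎

### A.3 Sharpness of the Threshold (Theorem 2)

*Proof.* Let $m=\lfloor(S-3)/2\rfloor$, so that $S\le6m$. The states are $s_0$, two absorbing states $\oplus$ and $\ominus$, $m$ good relays leading to $\oplus$, and $m$ bad relays leading to $\ominus$. A leftover state is unreachable. The reward is one at $\oplus$ and zero elsewhere. Let $\rho(s_0)=1/64$ and $\rho(\ominus)=63/64$.

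In the kernel $P^t$, action 2 at $s_0$ leads to a uniformly random relay. Action 1 leads to each good relay with probability $(1+t)/(2m)$ and to each bad relay with probability $(1-t)/(2m)$. We only use $|t|\le2/\Lambda\le1/2$.

Let $d=G(P^t,r)$. Outside $s_0$ the two actions are identical, so $d$ splits evenly between them. Since $d(\ominus)-d(\oplus)\ge H/2$,
$$h(\oplus)-h(\ominus)=H\Big(1+\tfrac\lambda2\big(d(\ominus)-d(\oplus)\big)\Big)\ge\lambda\Lambda/4.$$
A relay carries flow at most $1/64$. So $h$ at any good relay exceeds $h$ at any bad relay by at least $\lambda\Lambda/8-\lambda/128\ge\lambda\Lambda/16$. Hence $\gamma(P^th)(s_0,1)-\gamma(P^th)(s_0,2)$ has the sign of $t$ and absolute value at least $|t|\lambda\Lambda/64$. As $d(s_0)=1/64$, (5) shows that $d$ plays only action 1 at $s_0$ when $t\ge1/\Lambda$, and only action 2 when $t\le-1/\Lambda$.

Now keep the rewards fixed, and let the kernel respond by $P\mapsto\epsilon P+(1-\epsilon)P^{t(\pi)}$, where
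$$t(\pi)=\pm\frac2\Lambda\big(\pi(1|s_0)-\pi(2|s_0)\big).$$
The function $(d_1-d_2)/(d_1+d_2)$ is $128$-Lipschitz on $\{d_1,d_2\ge0,\ d_1+d_2\ge1/64\}$. Also $\|P^t-P^{t'}\|=|t-t'|/\sqrt{2m}$. So Assumption 1 holds with $\iota=256(1-\epsilon)/(\Lambda\sqrt{2m})$, and $q\le256\sqrt3<450$.

With the plus sign, both deterministic choices at $s_0$ give stable points. With the minus sign, start DRR from $P^0$ and a deterministic choice at $s_0$. After $k$ deployments of such a policy $\pi$, the parameter $t$ has the sign of $t(\pi)$, and $|t|\ge(2/\Lambda)(1-2\epsilon^k)\ge1/\Lambda$. So the action at $s_0$ switches at every retraining. In both cases the two occupancy measures differ by $1/64$ at $(s_0,1)$. ∎

## Appendix B. Proofs for CDRR (Section 4)

### B.1 Preparations for the Proof

This subsection applies to both algorithms. Their numbers of batches and samples are bounded by a fixed polynomial in $N$, $\Lambda$, $1/\delta$ and $L$. For large $C$, they are therefore at most $pe^L/(20NS)$.

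While a batch from $\pi$ is collected, $\operatorname{dist}(M_t,M_\pi)\le3\sqrt N\epsilon^k$. By (2), each sample, with its Bernoulli reward, is within total variation $3HNe^{-3L}$ of a sample from $M_\pi$. Except with probability $p/2$, we can thus couple the run with one in which every batch is i.i.d. from the limiting environment of its policy.

In that run, with probability at least $1-p/2$, the following hold for every batch. Here $m$ is the size of the batch, $\pi$ is its policy, and $(P,r)=M_\pi$.

- **(E1)** Entrywise, $\sqrt{\underline P_i}\le\sqrt{P_i}\le\sqrt{\underline P_i}+\sqrt{\beta_i}$. The same holds for $\underline r_i$ and $r_i$.
- **(E2)** If $m\bar d_i^\pi/H\ge8L$, then $m_i\ge m\bar d_i^\pi/(2H)$. Since $\zeta\le H/m$, it follows that $\beta_i\le9LH/\big(m(\bar d_i^\pi+\zeta)\big)$ for all $i$.
- **(E3)** If the batch is used for $\hat u_i$, then $|\hat u_i-(r+\gamma Ph_0)_i|\le\lambda\Lambda\sqrt{\beta_i}$.

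For (E1), condition on the counts and use the Chernoff bound together with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. (E2) is the multiplicative Chernoff bound. (E3) is Hoeffding's inequality, because $h_0$ is fixed before the batch and $r+\gamma h_0(s')\in[0,\lambda\Lambda]$. Each individual bound fails with probability at most $2e^{-L}$. From now on we assume (E1)–(E3).

Let $Q$ be admissible and put $D=\underline P-Q$, so that $\gamma\sqrt S\Lambda\|D\|\le\theta$. By (E1),
$$\|P_i-\underline P_i\|_1\le2\sqrt{S\beta_i},\qquad r_i-\underline r_i\le2\sqrt{\beta_i},\qquad0\le P_i-Q_i\le2D_i+2\sqrt{\beta_iQ_i}+2\beta_i.\tag{7}$$
For $y\ge0$ with $\|y\|_1\le H$, Cauchy–Schwarz and $\Lambda\ge H^2$ then give
$$\gamma H\sum_iy_i\|P_i-Q_i\|_1\le\theta+2\theta\sqrt{\langle y,\beta\rangle/\chi}.\tag{8}$$

We measure progress by $e(\pi)=\|d^\pi_{P_\star}-d_\star\|$, which is initially at most $2H$. The next lemma gives conditions under which an epoch halves the bound on it.

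**Lemma 2.** *Let $q\le1/5$ and $e(\pi)\le\Delta$. Suppose $Q$, $\underline r$ and $\beta$ come from a batch with limiting environment $M=(P,r)$, and suppose that*

*(a) $\|M-M_\pi\|_\lambda\le\theta$ and $\|y_0-\bar d^\pi\|\le3\theta$.*

*Then $d=G(M)$ satisfies $\|d-y_0\|\le3\Delta$. Suppose also that*

*(b) $y^\circ:=d_Q^{\pi^\circ}$ lies in $Y$, and $\langle y,\beta\rangle\le\chi$ for all $y\in Y$;*

*(c) $\xi:=\hat u-r-\gamma Ph_0$ satisfies $\langle x,\xi\rangle\le5c\lambda\Delta(\|x\|+\Delta)$ for all $x\in Y-Y$.*

*Then $e(\pi_{\hat y})\le\Delta/2$ and $\|\hat d-d_\star\|\le\Delta/2$.*

*Proof.* By (3) and Lemma 1,
$$\|d-d_\star\|\le\|M-M_\star\|_\lambda\le\Delta/5+\theta,\qquad\|\bar d^\pi-d_\star\|\le6\Delta/5.\tag{9}$$
This proves the first claim. By (2), (8) and (b), every $y\in Y$ is within $3\theta$ in $\ell_1$ of the flow in $P$ of any policy that $y$ follows. In particular, $\|y^\circ-d\|\le3\theta$.

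Put $x=\hat y-y^\circ$. Optimality in (4) gives $\langle x,\ \xi+r+\gamma(P-Q)h_0+\lambda(H-\hat y)\rangle\ge0$. Subtracting (6), we obtain
$$\lambda\|x\|^2\le3\lambda\theta\|x\|+\langle x,\xi\rangle+\gamma\langle x,(P-Q)(h_0-h)\rangle.\tag{10}$$

*Comparing $h_0$ and $h$.* The rewards defining $h_0$ are nonnegative, $Q\le P$ and $\underline r\le r$. So $h_0\le h+3\lambda H\Delta$.

For the other direction, note that $h$ is the value of $\pi^\circ$ in $Q$ for the reward $r+\lambda(H-d)+\gamma(P-Q)h$. Also, $h_0$ is at least the value of $\pi^\circ$ in $Q$ for the reward $\underline r+\lambda(H-y_0)$. By (7) and $\gamma Dh\le\lambda\theta$, the first reward exceeds the second by at most $4\lambda\Delta+f_i$, where $f_i=4\lambda\Lambda\sqrt{S\beta_i}$. Let $V$ be the value of $\pi^\circ$ in $Q$ for the reward $f$, and put $g_2=(h-h_0-4\lambda H\Delta)_+$. Then
$$h_0-h=g_1-g_2,\qquad|g_1|\le4\lambda H\Delta,\qquad0\le g_2\le\min\{V,\lambda\Lambda\}.$$

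Write $\|V\|_\circ^2=\sum_sy^\circ(s)V(s)^2$. The flow equations give $\gamma\langle y^\circ,QV^2\rangle\le\|V\|_\circ^2$. Applying the inequalities of Jensen and Minkowski to the Bellman equation of $V$, we get $\|V\|_\circ\le\langle y^\circ,f^2\rangle^{1/2}+\sqrt\gamma\,\|V\|_\circ$. Since $1/(1-\sqrt\gamma)\le2H$,
$$\|V\|_\circ\le8H\lambda\Lambda\sqrt{S\chi}.$$

*The last term of (10).* We have $|x|\le\hat y+y^\circ$, so by (8) the contribution of $g_1$ is at most $24\lambda\theta\Delta$. The contribution of $g_2$ is at most $\gamma\langle(-x)_+,(P-Q)g_2\rangle$, and $(-x)_+\le y^\circ$. By (7) and Cauchy–Schwarz, it is at most
$$2\lambda\theta\|x\|+2\sqrt{S\chi}\,\|V\|_\circ+2S\lambda\Lambda\chi\le2\lambda\theta\|x\|+18\lambda\theta^2.$$

*Conclusion.* With (c) and $\theta\le c\Delta$, inequality (10) becomes $\|x\|^2\le10c\Delta\|x\|+47c\Delta^2$. Hence $\|\hat y-d\|\le\|x\|+3\theta\le\Delta/20$. Passing through $d_P^{\pi_{\hat y}}$, $\hat y$ and $d$, and using (3) and (9), we find
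$$e(\pi_{\hat y})\le(\Delta/5+\theta)+3\theta+\Delta/20+(\Delta/5+\theta)\le\Delta/2.$$
Finally, $\|\hat d-\hat y\|_1=H-\|\hat y\|_1\le3\theta$, so $\|\hat d-d_\star\|\le\Delta/2$ as well. ∎

### B.2 CDRR with Finite Samples (Theorem 3)

*Proof.* We check the conditions of Lemma 2 with $M=M_\pi$. By (1) and overlap, $y^\circ\le G(M)\le B\bar d^\pi$ and $y_0\le\bar d^\pi$. So (E2) and the choice of $n$ put both vectors in $Y$. This gives (b), and (a) then follows from (2) and (8).

For $x\in Y-Y$, (E3) and Cauchy–Schwarz give
$$\langle x,\xi\rangle\le\lambda\Lambda\sqrt{\|x\|_1\langle|x|,\beta'\rangle}\le\lambda\sqrt{2\theta^3\|x\|}\le\lambda\theta(\|x\|+\theta).$$
This is (c). Induction over the epochs gives the accuracy claim, and summing the batch sizes gives the sample bound. ∎

## Appendix C. Proofs for EDRR (Section 5)

### C.1 Proof of Theorem 4

Fix an epoch with $e(\pi)\le\Delta$. We show that it does not abort and that Lemma 2 applies. The vectors required in Steps 1 and 2 exist by Lemma 3 below.

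**The anchor.** In Step 1, (E2) gives $\langle\bar d^\pi,\beta\rangle\le9LHN/n_0\le\chi$. By (2) and (8), $\|y_0-\bar d^\pi\|_1\le3\theta$. In particular, $\|y_0\|_1\ge H/2$.

**Small steps are safe.** Call a policy $\pi'$ *near* if $\|M_{\pi'}-M_\pi\|_\lambda\le\theta/(2\sqrt S)$. Call a vector *safe* if it is a subflow of $P_{\pi'}$ for every near $\pi'$. The safe vectors form a convex set. We need two facts.

First, if $y\ge0$ and $\|y-y_0\|\le\theta/(2\sqrt N)$, then $\pi_y$ is near. To see this, put $x=y-y_0$. Then
$$y_0(s)\pi_y(a|s)-y_0(s,a)=x(s,a)-x(s)\pi_y(a|s),$$
and this vector has norm at most $2\sqrt A\|x\|$. Multiply the two vectors on the left by $H/\|y_0\|_1\in[1,2]$. We obtain elements of $\mathcal D$ that follow $\pi_y$ and $\pi$ and are at distance at most $2\theta/\sqrt S$. Now apply (3).

Second, a vector that is robust for a batch from a near policy $\pi'$ is safe. Let $\pi''$ be near and put $Q'=\min\{\underline P,P_{\pi''}\}$ entrywise. Then $\underline P-Q'\le|P_{\pi'}-P_{\pi''}|$, which has norm at most $\theta/(\gamma S\Lambda)$. So $Q'$ is admissible. The vector is thus a subflow of $Q'$, and hence of $P_{\pi''}$.

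During the first $T$ updates, $\nu$ is a convex combination of $y_0$ and the vectors $y'$. Each $y'$ lies within $\theta/(2\sqrt N)$ of $y_0$. By induction, $\pi_\nu$ is near and $\nu$ is safe. Therefore (1) gives
$$\bar d^{\pi_\nu}+\zeta\ge\nu+\zeta\ge z.\tag{11}$$

**Step 2 terminates.** At each update, $\Phi(y)\ge0$ implies $\sum_iy_i'/z_i\ge T$, so $\prod_iz_i$ at least doubles. After $T$ updates we would have $2^T\le(1+H/\zeta)^N<4^{LN}=2^T$, which is impossible.

Let $M=(P,r)$ be the limiting environment of the final $\pi_\nu$. Condition (a) of Lemma 2 holds. By the stopping rule, (11) and (E2), the widths of every batch of size $m$ from this policy satisfy
$$\langle y,\beta\rangle\le\frac Wm\cdot\frac{\Delta+\|y-y_0\|}{5\Delta}\qquad\text{for all }y\in\mathcal C(Q).\tag{12}$$

**Condition (b).** Taking $m=n_0$ in (12) gives $\langle y,\beta\rangle\le\chi$ on $Y$. Let $\pi'$ be either $\pi^\circ$ or $\pi$. Then $\|d_P^{\pi'}-y_0\|\le3\Delta$, by the first claim of Lemma 2 or by (3) and (a), respectively. Put $t=\|d_Q^{\pi'}-y_0\|$. By (2), (8) and (12),
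$$t\le3\Delta+\theta+2\theta\sqrt{(\Delta+t)/(5\Delta)}.$$
If $t>4\Delta$, the right side is at most $(3\Delta+3\theta)t/(4\Delta)<t$, a contradiction. So both $y^\circ$ and $d_Q^\pi$ lie in $Y$.

**Step 4 terminates.** Consider one iteration. The vectors $w$ and $d_Q^\pi$ lie in $Y$ and are at distance at most $8\theta$. By (2) and (8), they are within $3\theta$ in $\ell_1$ of $d_P^{\pi_w}$ and $d_P^\pi$, respectively. So (3) gives
$$\|M_{\pi_w}-M\|_\lambda\le14\theta/5+\theta/2\le4\theta,\qquad\|\bar d^{\pi_w}-w\|_1\le7\theta.\tag{13}$$

A pair of $U$ that is not light has $w_i\ge28\theta/|U|$. If $\bar d_i^{\pi_w}\ge w_i/2$, its expected count is at least $14n_1\theta/(NH)\ge8L$, and it is covered by (E2). So every pair that remains in $U$ has $w_i-\bar d_i^{\pi_w}>14\theta/|U|$. By (13), there are at most $|U|/2$ such pairs. Hence there are at most $1+\log_2N\le L$ iterations, and the sizes of their sets $U$ sum to at most $2N$.

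**Condition (c).** In each iteration, first-order optimality of $v$ gives
$$\sum_{i\in U}\frac{y_i}{v_i}\le|U|\qquad\text{for all }y\in Y.\tag{14}$$
Fix $x\in Y-Y$. Every pair with $x_i\ne0$ is declared light or covered exactly once. We split $\xi$ into the sampling errors bounded in (E3) and the bias from sampling covered pairs in $M_{\pi_w}$ instead of $M$.

*Bias.* By (13), the bias vector of one iteration has norm at most $4\lambda\theta$. Different iterations cover disjoint sets of pairs. So the bias contributes at most $4\lambda\theta\sqrt L\,\|x\|\le4c\lambda\Delta\|x\|$ to $\langle x,\xi\rangle$.

*Light pairs.* By (14), any $y\in Y$ puts mass at most $28\Delta$ on the light pairs of one iteration. So $\sum_{\text{light}}|x_i|\le56L\Delta$. These pairs use the batch of Step 3, for which (12) gives $\langle|x|,\beta\rangle\le2W/n_1$. By Cauchy–Schwarz, their sampling errors contribute at most
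$$\lambda\Lambda\sqrt{112L\Delta W/n_1}\le\lambda\theta\Delta.$$

*Covered pairs.* In the batch that covers $i$, we have $\beta_i\le16LH\Delta/(n_1\theta v_i)$. Summing (14) over the iterations gives $\sum_{\text{covered}}|x_i|\beta_i\le64LHN\Delta/(n_1\theta)$. Also $\|x\|_1\le8\sqrt N\Delta$. So their sampling errors contribute at most
$$\lambda\Lambda\sqrt{3\Delta W/n_1}\le\lambda\theta\Delta.$$

Adding the three contributions proves (c). Lemma 2 and induction over the epochs now give $\|\hat d-d_\star\|\le\delta$.

**Cost.** An epoch uses at most $T+1$ batches of size $n_0$ and $L+1$ batches of size $n_1$. Each batch takes $2k$ rounds. Since $T=\tilde O(N)$, $W=\tilde O(HN^{3/2})$ and $\Delta>\delta$, the stated bounds follow. ∎

The proof used the following lemma.

**Lemma 3.** *For any batch and any policy $\pi$, some admissible $Q$ makes $d_Q^\pi$ robust. Moreover, let $\Phi$ be continuous and concave, and suppose that every admissible kernel has a flow with $\Phi>0$. Then some robust $y$ has $\Phi(y)\ge0$.*

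*Proof.* Let $X=\{y\ge0:\|y\|_1\le H\}$, and define
$$b_s(y)=\rho(s)+\gamma\min_Q(Q^\top y)(s),$$
where $Q$ ranges over the admissible kernels. Each $b_s$ is continuous and concave. A vector $y$ is robust exactly when $y(s)\le b_s(y)$ for all $s$. Admissibility constrains each column separately, so for each $y$ a single $Q$ attains all these minima.

The map $y\mapsto(\pi(a|s)b_s(y))_{s,a}$ is continuous and sends $X$ to itself. It has a fixed point by Brouwer's theorem, which proves the first claim.

For the second claim we use Sion's (1958) minimax theorem. It states that $\max_y\inf_zF=\inf_z\max_yF$ if $F$ is continuous, concave in $y$ on a compact convex set, and convex in $z$ on a convex set. For each $g\in\mathbb R_+^S$, the hypothesis gives
$$\min_Q\max_{y\in X}\Big\{\Phi(y)+\sum_sg_s\big[\rho(s)+\gamma(Q^\top y)(s)-y(s)\big]\Big\}\ge0.$$
Exchanging the minimum and the maximum, we obtain
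$$\max_{y\in X}\Big\{\Phi(y)+\sum_sg_s\big[b_s(y)-y(s)\big]\Big\}\ge0.$$
A second exchange, now with the infimum over $g$, gives a single $y$ for which the expression in braces is nonnegative for all $g\ge0$. This $y$ is robust and has $\Phi(y)\ge0$. ∎

### C.2 Proof of Theorem 5

We use Assouad's method. Put $\tau=54\delta/\sqrt N$ and $\kappa=\lambda\tau/(2H)$. Then $N\tau\le1/(2H)$ and $\kappa\le1/4$.

**Instances.** There are $S-2$ choice states, each with initial mass $A\tau$. Two absorbing states $\oplus$ and $\ominus$ share the remaining mass equally, so each has at least $1/4$. The reward is one at $\oplus$ and zero elsewhere.

Action $a$ at a choice state $s$ leads to $\oplus$ with probability $1/2+\kappa\omega_{s,a}$, and otherwise to $\ominus$. Group the actions of each choice state into twos. Each group has $\omega=(1,-1)$ or $\omega=(-1,1)$, according to an independent uniform bit. A leftover action has $\omega=0$. There are $m=(S-2)\lfloor A/2\rfloor\ge N/9$ bits. The environment never changes, so $d_\star=G(M)$.

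**An accurate estimate recovers most bits.** At the absorbing states, $d_\star$ splits evenly among the actions. Since $\lambda H\le1$ and $A\ge2$, we get $h(\oplus)-h(\ominus)\in[H/2,3H/2]$. By (5), at each choice state $d_\star(s,a)=(b_s+t\omega_{s,a})_+$ for some number $b_s$, where
$$t=\gamma\kappa\big(h(\oplus)-h(\ominus)\big)/\lambda\in[\tau/8,3\tau/4].$$
The constraint $d_\star(s)=A\tau$ forces $b_s=\tau$.

Decode each bit by comparing the two entries of $\hat d$ in its group. A wrong bit adds at least $2t^2\ge\tau^2/32$ to the squared error. So if $\|\hat d-d_\star\|\le\delta$, at most $32\delta^2/\tau^2\le m/10$ bits are wrong. The expected fraction of wrong bits is therefore at most $1/10+1/3<0.45$.

**Each sample carries little information.** Fix a policy, and let $\ell_j$ be the flow it sends through the two actions of bit $j$. Choice states are never re-entered. So $\ell_j$ does not depend on the bits, and $\sum_j\ell_j\le N\tau\le1/(2H)$.

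Flipping bit $j$ changes the law of a sample in two ways. It shifts the probabilities of $s=\oplus$ and $s=\ominus$, both at least $1/4$, by at most $2\kappa\ell_j$. By the chi-square bound, this contributes at most $32\kappa^2\ell_j^2\le16\kappa^2\ell_j/H$ to the KL divergence. It also changes the law of $s'$ at the two actions, which contributes
$$(\ell_j/H)\,\mathrm{kl}\big(\tfrac12+\kappa,\tfrac12-\kappa\big)\le16\kappa^2\ell_j/H.$$

Now apply the chain rule, and average over $j$ and over the bits. The average divergence between the laws of the whole run before and after a flip is at most
$$\frac{32n\kappa^2N\tau}{Hm}\le\frac{72n\lambda^2\tau^3}{H^3}.$$
Suppose this is at most $1/50$. By the inequalities of Pinsker and Jensen, the average total variation distance is then at most $0.1$. Every decoder would get an expected fraction of at least $0.45$ of the bits wrong, a contradiction. Hence
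$$n>\frac{H^3}{3600\lambda^2\tau^3}=\Omega\Big(\frac{N^{3/2}H^3}{\lambda^2\delta^3}\Big).\qquad∎$$
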